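\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{A Short Proof of the Iteration Complexity of a Modified FISTA on Nonconvex and Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Sim's theorem that Algorithm mFISTA finds an $\epsilon$-approximate solution to a composite optimization problem in $\mathcal{O}(\epsilon^{-2})$ iterations, and in $\mathcal{O}(\epsilon^{-2/3})$ iterations when the smooth part of the objective function is convex. The proof consists of one inequality for a proximal step and one telescoping sum for each case, with no error terms to estimate. It gives explicit constants and does not need a bounded domain. It also yields the asymptotic bound $o(\epsilon^{-2})$ without the earlier assumption that the iterates converge.
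\end{abstract}

\section{Introduction}\label{sec:intro}

FISTA \cite{BT}, which builds on Nesterov's accelerated method \cite{Nesterov}, minimizes the sum of a smooth convex function $f$ and a nonsmooth convex function $h$. Accelerated methods that allow $f$ to be nonconvex are studied in \cite{GL,LMS,Sim20}, among other works. In \cite{Sim}, Sim introduces one such method, Algorithm mFISTA. The main result there, \cite[Theorem 4.2]{Sim}, is that its iteration complexity is $\mathcal{O}(\epsilon^{-2})$ in general, and $\mathcal{O}(\epsilon^{-2/3})$ for convex $f$.

\medskip

\noindent The proof in \cite{Sim}, like those for the related methods in \cite{LMS,Sim20}, carries the convex analysis of FISTA over to nonconvex $f$. The iterates are compared with a global minimizer, using weights of order $k^2$. Nonconvexity causes an error at every iteration, and the accumulated errors are estimated through the lower curvature of $f$, the size of $\dom h$ and the growth of the weights.

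\medskip

\noindent In this paper, we observe that none of this is needed for the nonconvex bound. Comparing each iterate with the \emph{preceding} one shows that the objective value plus a squared momentum term falls by a fixed multiple of the squared residual at every iteration. The residuals are therefore square summable. This argument uses no minimizer, no weights and no bound on $\dom h$, and it uses the momentum coefficients only through the fact that they lie in $[0,1]$. The accelerated analysis is then required for convex $f$ only, where it follows from the same inequality at another test point. One short lemma thus replaces Propositions 3.1--3.3 and Lemma 4.1 of \cite{Sim}, together with the error estimates that follow them.

\medskip

\noindent The tools we use are known. Our lemma is the standard proximal gradient inequality (compare \cite[Lemma 2.3]{BT} and \cite[Proposition 3.2]{Sim}), combined with a residual estimate like that in \cite{Sim}. The comparison with the preceding iterate appears in \cite[(21)]{Sim}, but only as an ingredient of the weighted inequality. The objective value plus a squared step is a familiar energy for inertial methods \cite{CD,MOPS,WCP}. Closest to our use of it is the work of Wen, Chen and Pong \cite[(4.3)]{WCP} on difference-of-convex problems. There the guaranteed decrease carries a factor $1-\beta_k^2$, and the momentum coefficients $\beta_k$ are kept away from $1$. In Algorithm mFISTA they tend to $1$, and we take the decrease from the slack in the proximal step instead. For convex $f$, our test point is the classical one \cite{Beck,CD}, and keeping the slack in order to bound the residual follows \cite{GL,LMS,Sim}; see also \cite{LSY}. No result from these works is assumed below.

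\medskip

\noindent Section \ref{sec:problem} recalls the problem and the algorithm. Section \ref{sec:technical} contains the lemma, and Section \ref{sec:rates} contains the theorem and its consequences. Section \ref{sec:conclusion} concludes.

\subsection{Notations and facts}

Let $\Omega\subseteq\Re^n$ be nonempty, closed and convex. We use three textbook facts. First, the projection $P_\Omega$ onto $\Omega$ satisfies
\begin{equation}\label{eq:proj}
\|P_\Omega(x)-u\|\le\|x-u\|,\qquad x\in\Re^n,\ u\in\Omega.
\end{equation}
Second, write $\ell_g(u;x):=g(x)+\langle\nabla g(x),u-x\rangle$. If $\nabla g$ is $M$-Lipschitz on $\Omega$, then
\begin{equation}\label{eq:taylor}
|g(u)-\ell_g(u;x)|\le\frac M2\|u-x\|^2,\qquad u,x\in\Omega.
\end{equation}
Third, if $\psi$ is proper and convex, $c>0$, and $y$ minimizes $\psi+c\|\cdot-x\|^2$, then strong convexity gives
\begin{equation}\label{eq:prox}
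\psi(y)+c\|y-x\|^2\le\psi(u)+c\|x-u\|^2-c\|y-u\|^2,\qquad u\in\Re^n.
\end{equation}

\section{The Optimization Problem and Modified FISTA}\label{sec:problem}

The problem to be solved is
\begin{equation}\label{eq:problem}
\phi^*:=\min_{y\in\Re^n}\ \phi(y),\qquad \phi:=f+h.
\end{equation}
Here $h$ is proper, lower semi-continuous and convex, with $\dom h\subseteq\Omega$, and $\nabla f$ is $L$-Lipschitz on $\Omega$ for some $L>0$. Convexity of $f$, when assumed, means convexity on $\Omega$. We suppose that a minimizer $y^*$ exists. This is automatic in \cite{Sim}, where $\dom h$ is closed and bounded. A pair $(y,v)$ is an \emph{$\epsilon$-approximate solution} to Problem \eqref{eq:problem} if
\[
v\in\nabla f(y)+\partial h(y),\qquad \|v\|\le\epsilon.
\]

\noindent\rule[0.5ex]{\columnwidth}{1pt}

\centerline{\textbf{Algorithm mFISTA} \cite{Sim}}

\noindent\rule[0.5ex]{\columnwidth}{1pt}

\noindent\textbf{Initialization.} Take $\epsilon>0$, $x_1=y_0\in\dom h$, $a_0=1$ and $L_1=0$. Repeat the following for $k=1,2,\ldots$

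\medskip

\noindent\textbf{Step 1.} Let $f_k:=f+\frac{L_k}{2}\|\cdot-y_{k-1}\|^2$ and $\psi_k:=\ell_{f_k}(\,\cdot\,;x_k)+h$.

\medskip

\noindent\textbf{Step 2.} Let $y_k$ be the minimizer of $\psi_k+2L\|\cdot-x_k\|^2$.

\medskip

\noindent\textbf{Step 3.} Let $a_k$ be the positive root of $a_k(a_k-1)=a_{k-1}^2$.

\medskip

\noindent\textbf{Step 4.} Let
\begin{align*}
v_k&=\nabla f(y_k)-\nabla f(x_k)+L_k(y_{k-1}-x_k)+4L(x_k-y_k),\\
\tilde x_{k+1}&=y_k+\frac{a_{k-1}-1}{a_k}(y_k-y_{k-1}),\qquad x_{k+1}=P_\Omega(\tilde x_{k+1}).
\end{align*}

\noindent\textbf{Step 5.} Let $L_{k+1}=0$ if $x_{k+1}=y_k$, and otherwise
\[
L_{k+1}=\max\left\{0,\ \frac{2[\ell_f(y_k;x_{k+1})-f(y_k)]}{\|y_k-x_{k+1}\|^2}\right\}.
\]

\noindent\textbf{Termination.} Return $(y_k,v_k)$ as soon as $\|v_k\|\le\epsilon$.

\noindent\rule[0.5ex]{\columnwidth}{1pt}

\medskip

\noindent The optimality condition for Step 2 reads $v_k\in\nabla f(y_k)+\partial h(y_k)$, so the output is an $\epsilon$-approximate solution. The iterates do not depend on $\epsilon$, and we study the infinite sequences obtained by ignoring the termination test.

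\medskip

\noindent By \eqref{eq:taylor}, we have $0\le L_k\le L$. If $f$ is convex, then $\ell_f(\,\cdot\,;x_k)\le f$ on $\Omega$, and so $L_k=0$. Also, $a_k=\frac12+\sqrt{\frac14+a_{k-1}^2}\ge a_{k-1}+\frac12$, which gives
\begin{equation}\label{eq:ak}
0\le\frac{a_{k-1}-1}{a_k}\le1,\qquad a_{k-1}\ge\frac{k+1}{2},\qquad k\ge1.
\end{equation}

\section{Technical Preliminaries}\label{sec:technical}

We need a single result, which describes one iteration.

\begin{lemma}\label{lem:step}
For $k\ge1$ and $u\in\dom h$,
\begin{equation}\label{eq:step}
\phi(y_k)+2L\|y_k-u\|^2+\frac{\|v_k\|^2}{27L}\le\psi_k(u)+2L\|x_k-u\|^2.
\end{equation}
Moreover, $\psi_k(u)\le\phi(u)$ if $u=y_{k-1}$ or if $f$ is convex.
\end{lemma}

\begin{proof}
Put $r=\|y_k-x_k\|$ and $s=\|y_k-y_{k-1}\|$. Applying \eqref{eq:taylor} to $f_k$, whose gradient is $2L$-Lipschitz, and then \eqref{eq:prox} to Step 2, we get
\[
\phi(y_k)+Lr^2+\frac{L_k}{2}s^2\le\psi_k(y_k)+2Lr^2\le\psi_k(u)+2L\|x_k-u\|^2-2L\|y_k-u\|^2.
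\]
Since $v_k=\nabla f(y_k)-\nabla f(x_k)+(4L-L_k)(x_k-y_k)+L_k(y_{k-1}-y_k)$, the Cauchy--Schwarz inequality gives
\[
\|v_k\|^2\le(5Lr+L_ks)^2\le(25L+2L_k)\Big(Lr^2+\frac{L_k}{2}s^2\Big).
\]
As $L_k\le L$, these two displays prove \eqref{eq:step}. Finally, linearizing the quadratic term in $f_k$ gives
\begin{equation}\label{eq:model}
\psi_k(u)-\phi(u)=\ell_f(u;x_k)-f(u)+\frac{L_k}{2}\big(\|u-y_{k-1}\|^2-\|u-x_k\|^2\big).
\end{equation}
At $u=y_{k-1}$ this is nonpositive by Step 5, or by $x_1=y_0$ when $k=1$. For convex $f$ it is nonpositive at every $u\in\dom h$, because $L_k=0$.
\end{proof}

\section{Iteration Complexity of Algorithm mFISTA -- Non-asymptotic and Asymptotic}\label{sec:rates}

The following is \cite[Theorem 4.2]{Sim} with explicit constants. We write $d_0:=\|y_0-y^*\|$.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$.
\begin{itemize}
\item[(a)] We have $\sum_{k\ge1}\|v_k\|^2\le27L[\phi(y_0)-\phi^*]$. Algorithm mFISTA returns an $\epsilon$-approximate solution to Problem \eqref{eq:problem} within
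\[
1+27L[\phi(y_0)-\phi^*]\,\epsilon^{-2}=\mathcal{O}(\epsilon^{-2})\quad\text{iterations}.
\]
\item[(b)] If $f$ is convex, then $\sum_{k\ge1}k^2\|v_k\|^2\le216L^2d_0^2$, and the algorithm returns such a solution within
\[
1+9(Ld_0/\epsilon)^{2/3}=\mathcal{O}(\epsilon^{-2/3})\quad\text{iterations}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to bound the two series. Indeed, if $\|v_k\|>\epsilon$ for $k=1,\ldots,N$, then their sums are at least $N\epsilon^2$ and $N^3\epsilon^2/3$ respectively, and $3\cdot216<9^3$. Adding a constant to $f$ changes no iterate, so we may assume $\phi^*=0$.

\medskip

\noindent(a) For $k\ge0$, let
\[
E_k:=\phi(y_k)+2L\|x_{k+1}-y_k\|^2\ge0.
\]
For $k\ge1$, \eqref{eq:proj} and \eqref{eq:ak} give $\|x_{k+1}-y_k\|\le\|y_k-y_{k-1}\|$. Hence Lemma \ref{lem:step} with $u=y_{k-1}$ yields
\[
E_k+\frac{\|v_k\|^2}{27L}\le E_{k-1}.
\]
Summing over $k$ proves (a), since $E_0=\phi(y_0)$.

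\medskip

\noindent(b) For $k\ge0$, let $u_k:=(1-1/a_k)y_k+y^*/a_k\in\dom h$ and
\[
F_k:=a_k(a_k-1)\phi(y_k)+2La_k^2\|x_{k+1}-u_k\|^2\ge0.
\]
For $k\ge1$, Step 4 gives
\[
a_k(\tilde x_{k+1}-u_k)=a_{k-1}(y_k-y_{k-1})+y_{k-1}-y^*=a_{k-1}(y_k-u_{k-1}).
\]
By \eqref{eq:proj} and Step 3, it follows that $F_k\le a_{k-1}^2[\phi(y_k)+2L\|y_k-u_{k-1}\|^2]$. Hence Lemma \ref{lem:step} with $u=u_{k-1}$ yields
\begin{align}
F_k+\frac{a_{k-1}^2\|v_k\|^2}{27L}
&\le a_{k-1}^2\big[\psi_k(u_{k-1})+2L\|x_k-u_{k-1}\|^2\big]\nonumber\\
&\le F_{k-1}+a_{k-1}\psi_k(y^*),\label{eq:F}
\end{align}
where the second line uses the convexity of $\psi_k$ and $\psi_k(y_{k-1})\le\phi(y_{k-1})$. As $f$ is convex, the lemma also gives $\psi_k(y^*)\le\phi(y^*)=0$. Summing over $k$ proves (b), since $F_0=2Ld_0^2$ and $a_{k-1}\ge k/2$.
\end{proof}

\begin{remark}
Part (a) does not use $y^*$. It holds whenever $\phi$ is bounded below, with $\phi^*=\inf\phi$.
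\end{remark}

\subsection{Further Discussions}

The proof of the main theorem is complete. In this subsection, we record two by-products.

\medskip

\noindent The first concerns the asymptotic rates in \cite[Theorems 4.4 and 4.5]{Sim}, of which the nonconvex one assumes that $\{y_k\}$ converges. Summability of the squared residuals removes this assumption. For earlier refinements of such bounds from $\mathcal{O}$ to $o$, see \cite{CSY,GST}.

\begin{theorem}\label{thm:asymptotic}
For a fixed problem and initial point, Algorithm mFISTA terminates in $o(\epsilon^{-2})$ iterations as $\epsilon\to0$, and in $o(\epsilon^{-2/3})$ iterations if $f$ is convex.
\end{theorem}

\begin{proof}
Take $p=0$ in general and $p=2$ for convex $f$, so that $\sum_k k^p\|v_k\|^2<\infty$ by Theorem \ref{thm:main}. If the algorithm terminates at iteration $N+1$, then
\[
\frac{N^{p+1}\epsilon^2}{p+1}\le\sum_{k\ge1}k^p\min\{\epsilon^2,\|v_k\|^2\}.
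\]
The right hand side tends to $0$ with $\epsilon$, by dominated convergence.
\end{proof}

\noindent The second concerns an intermediate estimate, \cite[(29)]{Sim}, whose leading term is small when $f$ is nearly convex and $\dom h$ is bounded. Our proof bypasses this estimate, but a bound of the same form can be read off from \eqref{eq:F}, which was derived without convexity of $f$.

\begin{remark}
Suppose that $\dom h$ has diameter $D<\infty$, and that $m\ge0$ satisfies $\ell_f(u;x)-f(u)\le\frac m2\|u-x\|^2$ on $\Omega$. Then $L_k\le m$ and $\|x_k-y^*\|\le\|x_k-y_{k-1}\|+D\le2D$. With $\phi^*=0$, \eqref{eq:model} gives
\[
\psi_k(y^*)\le\frac{m-L_k}{2}\|y^*-x_k\|^2+\frac{L_k}{2}\|y^*-y_{k-1}\|^2\le2mD^2.
\]
Step 3 implies $a_k\le a_{k-1}+1$, so $k/2\le a_{k-1}\le k$. Summing \eqref{eq:F}, we obtain
\[
\min_{1\le k\le N}\|v_k\|^2\le648\left(\frac{L^2d_0^2}{N^3}+\frac{LmD^2}{N}\right).
\]
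\end{remark}

\section{Conclusion}\label{sec:conclusion}

Both complexity bounds for Algorithm mFISTA follow from inequality \eqref{eq:step}. Testing it at the preceding iterate gives $\mathcal{O}(\epsilon^{-2})$. For convex $f$, moving the test point towards a minimizer gives $\mathcal{O}(\epsilon^{-2/3})$. Neither argument needs a bounded domain, and both produce convergent series, from which the asymptotic rates follow with no assumption on the iterates.

\end{document}
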